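\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\OS}{os}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cY}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\calib}{\mathrm{cal}}
\newcommand{\qry}{\mathrm{qry}}

\title{Coverage and Minimality of Fixed-Membership Conformal\\
Prediction via Paired Differences and Sign Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several data owners score the candidate answers to a question, a hub can combine their scores into a set that contains the correct answer with a chosen probability. Some owners may lie, however, and honest scores may be rounded in transit. Dubey, Guha and Huo proposed the fixed-set rule for this setting. Their main theorem places the rule between an ideal predictor and two relaxations, guarantees its coverage, and shows that it keeps exactly the answers the ideal predictor might keep. We give a simpler proof of the whole theorem. We subtract each owner's calibration reports from that owner's query report, and count positive sums instead of comparing cutoffs. Exactness then follows from one inequality between individual scores, and containment of the ideal predictor is a special case. The proof needs no bounds on unknown cutoffs, no extremal means, and no random tie-breaking. The same count proves the accompanying bound on set size, without its optimization over a cube.
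\end{abstract}

\section{Introduction}

In federated retrieval-augmented generation, document collections stay with their owners. Each owner, or \emph{node}, scores candidate answers and sends the scores to a hub. Conformal prediction \citep{vovk} lets the hub turn them into an answer set with guaranteed coverage, by comparing a new question with \emph{calibration questions} whose answers are known.

The difficulty is that up to $A$ of the $K$ nodes may be \emph{Byzantine} and send arbitrary values, during calibration as well as afterward. \citet{dgh}, cited below as DGH, resolve it with the \emph{fixed-set} rule. It keeps an answer if some group of at least $K-A$ nodes would keep it on that group's own reports, with an allowance for rounding. Their main result, Theorem~4.3, gives a hierarchy of rules, coverage for each, and minimality of fixed-set.

The existing proof, the only one we know of, is elementary and works with cutoffs. It bounds a group's calibration cutoff, bounds its query score, and joins the two bounds. It does so once for oracle containment and again for minimality. It compares the rules through extremal subset means, and obtains coverage from a rank lemma with random tie-breakers.

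We propose to join the two phases first, inside each node. A fixed group contains the same nodes in both phases, so its decision depends only on the differences between a node's query report and that node's calibration reports. Each difference can be bounded on its own, and all the bounds are attained together. Appendix~\ref{app:related} identifies the classical ingredients and those taken from DGH.

This order of operations has two benefits, which are our contributions.
\begin{enumerate}
\item \emph{The main theorem from one inequality.} Oracle containment and both directions of minimality follow from inequality \eqref{eq:key} and its equality case. The hypotheses and constants are those of DGH, and no outside result is used (Theorem~\ref{thm:main}).
\item \emph{A direct bound on set size.} Counting the nodes that two groups do not share replaces a case analysis at the vertices of a cube. For fixed-set, pairing also gives a width that ignores constant offsets between nodes (Theorem~\ref{thm:size}).
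\end{enumerate}

\section{Problem formulation}
\label{sec:setup}

All definitions in this section are due to DGH.

\medskip\noindent\textbf{Nodes and groups.}\quad
Fix integers $0\le A<K$ and write $[K]=\{1,\ldots,K\}$. A group $H\subseteq[K]$ is \emph{feasible} if $|H|\ge K-A$. The honest nodes form an unknown feasible group $\cH$. Each $i\in\cH$ has a real \emph{clean score} $s_i(x,y)$ for question $x$ and candidate $y\in\cY$, fixed before calibration, and $s_\cH$ is the mean of these functions. For $f\in\R^K$, put $\bar f_H=|H|^{-1}\sum_{i\in H}f_i$.

\medskip\noindent\textbf{Examples and the oracle.}\quad
All probabilities are conditional on the score functions and, except in Corollary~\ref{cor:random}, on $\cH$. The examples $(X_j,Y_j)$, $j\in[n+1]$, are exchangeable, and the first $n\ge1$ serve for calibration. Let $\alpha\in(0,1)$, $k=\lceil(n+1)(1-\alpha)\rceil$, and $R_j=s_\cH(X_j,Y_j)$. For $k\le n$, let $\OS_k$ denote the $k$th smallest of $n$ numbers. The \emph{oracle} is
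\[
 \cC^\circ(x)=\{y:s_\cH(x,y)\le R_{(k)}\},\qquad R_{(k)}=\OS_k(R_1,\ldots,R_n).
\]
For $k=n+1$ all rules return $\cY$ and cover with probability one, so we assume $k\le n$.

\medskip\noindent\textbf{Reports and rounding.}\quad
The hub holds node $i$'s report $v_{ij}$ for $(X_j,Y_j)$, $j\le n$, and its report $w_i=w_i(x,y)$ for a candidate at the query. In phase $r\in\{\calib,\qry\}$, an honest report minus its clean score lies in $[-\rho_r^-,\rho_r^+]$, where $\rho_r^\pm\ge0$ are known. The other reports are arbitrary real numbers and may depend on anything. Put $g=\rho_\calib^-+\rho_\qry^+$.

\medskip\noindent\textbf{The three rules.}\quad
Let $c_j(H)=|H|^{-1}\sum_{i\in H}v_{ij}$. Each rule keeps $y$ when
\begin{equation}
 \bar w_{H'}\le\OS_k\bigl(c_1(H_1),\ldots,c_n(H_n)\bigr)+g
 \label{eq:rules}
\end{equation}
for some permitted choice of feasible groups. \emph{Deletion}, $\cC^{\rm del}$, permits every choice. \emph{Joint-threshold}, $\cC^{\rm jt}$, requires $H_1=\cdots=H_n$. \emph{Fixed-set}, $\cC^{\rm fs}$, requires all $n+1$ groups to be one group $H$, which is then said to \emph{support} $y$. DGH also give closed forms for the first two rules. Our proof does not need them, but Appendix~\ref{app:rest} checks that they define the same sets.

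\medskip\noindent\textbf{Completions.}\quad
Given the reports for $(x,y)$, a \emph{completion} is a feasible group $H$ together with possible clean values
\begin{equation}
 u_{ij}\in[v_{ij}-\rho_\calib^+,\ v_{ij}+\rho_\calib^-],\qquad
 z_i\in[w_i-\rho_\qry^+,\ w_i+\rho_\qry^-]\qquad(i\in H,\ j\in[n]).
 \label{eq:completion}
\end{equation}
The \emph{clean rank event} holds for $y$ in this completion if
\[
 \frac1{|H|}\sum_{i\in H}z_i\le
 \OS_k\Bigl(\frac1{|H|}\sum_{i\in H}u_{i1},\ \ldots,\ \frac1{|H|}\sum_{i\in H}u_{in}\Bigr).
\]

\section{Proposed method: counting signs of paired differences}
\label{sec:method}

\subsection{The sign count}
\label{sec:count}

Say that a vector in $\R^n$ \emph{passes} if fewer than $k$ of its entries are strictly positive. A passing vector still passes if its entries are lowered, or if it is multiplied by a positive number. The $k$th smallest of $b_1,\ldots,b_n$ is below $t$ exactly when at least $k$ of the $b_j$ are below $t$. Hence
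\begin{equation}
 t\le\OS_k(b_1,\ldots,b_n)\iff(t-b_j)_{j\in[n]}\text{ passes}.
 \label{eq:count}
\end{equation}

\subsection{Paired differences}

Node $i$'s \emph{paired difference} on calibration question $j$ is
\[
 d_{ij}=w_i-v_{ij}-g .
\]
By \eqref{eq:count}, a group supports $y$ exactly when the sum of its rows in the matrix $(d_{ij})$ passes. The same number has a second meaning: $d_{ij}$ is the least value of $z_i-u_{ij}$ that \eqref{eq:completion} allows. Minimality comes from comparing these two readings.

\medskip\noindent\textbf{Worked example.}\quad
Take $K=3$, $A=1$, $n=k=3$, no rounding, and
\[
 (v_{ij})=\begin{pmatrix}0&0&1\\4&5&4\\9&8&8\end{pmatrix},\qquad
 w=\begin{pmatrix}1\\5\\9\end{pmatrix},\qquad\text{so that}\qquad
 (d_{ij})=\begin{pmatrix}1&1&0\\1&0&1\\0&1&1\end{pmatrix}.
\]
The nodes' offsets $0$, $4$, and $8$ cancel. Every sum of two or three rows has three positive entries, so fixed-set drops the candidate. Joint-threshold keeps it, by comparing the query mean $3$ of group $\{1,2\}$ with the cutoff $13/2$ of group $\{2,3\}$.

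\section{Theoretical guarantees: coverage, minimality, and set size}

We state the guarantees under the assumptions of Section~\ref{sec:setup}. Together they contain all four results of Section~4 of DGH. The proofs are in Appendices~\ref{app:main} and~\ref{app:rest}.

\subsection{Fixed-set keeps exactly the answers the oracle might keep}

\begin{theorem}[Hierarchy, coverage, and minimality; DGH, Theorem 4.3]
\label{thm:main}
Whatever the Byzantine nodes report, the following hold.
\begin{enumerate}
\item For every calibration sample and every query $x$,
\[
 \cC^\circ(x)\subseteq\cC^{\rm fs}(x)\subseteq\cC^{\rm jt}(x)\subseteq\cC^{\rm del}(x).
\]
Each of these rules $\cC$ satisfies $\Pp\{Y_{n+1}\in\cC(X_{n+1})\}\ge k/(n+1)\ge1-\alpha$.
\item For any fixed reports, $y\in\cC^{\rm fs}(x)$ if and only if the clean rank event holds for $y$ in some completion. Thus $\cC^{\rm fs}$ is pointwise smallest among the rules that use only the reports, the budget $A$, and the error bounds, and that keep every such $y$.
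\end{enumerate}
\end{theorem}

We prove Part~2 first. The true clean scores form one completion, so oracle containment then requires no calculation. The coverage statement for deletion is Theorem~4.1 of DGH, which therefore needs no proof of its own.

\begin{corollary}[Random failures; DGH, Corollary 4.2]
\label{cor:random}
Fix $A$, and let $\cH$ be a random set, not necessarily feasible, drawn once before calibration. Suppose the examples are exchangeable given $\cH$ and the nodes in $\cH$ obey the error bounds. With $\varepsilon=\Pp\{|\cH|<K-A\}$, each of the three rules covers with probability at least $(1-\varepsilon)k/(n+1)\ge1-\alpha-\varepsilon$.
\end{corollary}

\subsection{Overlap between groups limits the extra answers}

Put $\lambda=\min\{1,A/(K-A)\}$ and $\rho=\rho_\calib^-+\rho_\calib^++\rho_\qry^-+\rho_\qry^+$.

\begin{theorem}[Distance from the oracle cutoff]
\label{thm:size}
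For every calibration sample, query $x$, and candidate $y$:
\begin{enumerate}
\item \textup{(DGH, Theorem 4.4.)} If $y\in\cC^{\rm del}(x)$ and the reports in each phase $r$ lie in an interval of width $D_r$, then $s_\cH(x,y)\le R_{(k)}+\lambda(D_\calib+D_\qry)+\rho$.
\item If $y\in\cC^{\rm fs}(x)$ and, for each $j$, the numbers $d_{1j},\ldots,d_{Kj}$ lie in an interval of width $D$, then $s_\cH(x,y)\le R_{(k)}+\lambda D+\rho$.
\end{enumerate}
\end{theorem}

Part~2 is a by-product of pairing. One can always take $D=D_\calib+D_\qry$, but much less may suffice: the worked example has $D=1$, whereas $D_\calib+D_\qry\ge17$.

\section{Comparison with the original proof}

The main saving is that no clean cutoff is ever estimated. DGH carry the rounding errors through means and order statistics for oracle containment, for each direction of minimality, and once more for their Theorem~4.1. Here the errors are handled once, before any aggregation. Table~\ref{tab:compare} lists the changes.

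\begin{table}[ht]
\centering\small
\caption{One inequality replaces the cutoff estimates, and no auxiliary result of DGH is used. Result numbers in the first two columns refer to DGH.}
\label{tab:compare}
\begin{tabularx}{\linewidth}{@{}lXX@{}}
\toprule
Claim & Original proof & Present proof\\
\midrule
Minimality & Bounds on the clean cutoff and query mean, then a converse & Inequality \eqref{eq:key} and its equality case\\
Oracle containment & A separate pair of bounds & Special case of minimality\\
Nesting of the rules & Minimum margin, maximum cutoff, and deletion envelopes (Theorem~K.1) & Definition \eqref{eq:rules}\\
Coverage & Uniform tie-breakers and lexicographic ranks (Lemma~L.1) & The count \eqref{eq:count} again\\
Theorem 4.1 & Its own chain of padded envelopes & Contained in Theorem~\ref{thm:main}\\
Theorem 4.4 & Convex maximization over a cube and two cases at a vertex (Lemma~K.2) & The overlap count \eqref{eq:overlap}\\
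\bottomrule
\end{tabularx}
\end{table}

\section{Discussion and conclusion}

Fixed membership lets each node serve as its own baseline, and the main theorem of DGH then reduces to subtracting one interval from another. The simplification leaves the theorem's scope as it was. In particular, minimality refers to the completions \eqref{eq:completion}. It says nothing against smaller sets from a rule that seeks coverage alone or knows more about the honest scores.

\appendix
\section*{Appendix roadmap}
Appendix~\ref{app:related} credits earlier work. Appendix~\ref{app:main} proves the main theorem, using only the definitions and Section~\ref{sec:count}. Appendix~\ref{app:rest} proves the remaining statements, none of which the main theorem uses.

\section{Extended related work and novelty boundary}
\label{app:related}

\paragraph{Fixed-membership inference.}
The model, the rules, Theorem~\ref{thm:main}, Corollary~\ref{cor:random}, and Part~1 of Theorem~\ref{thm:size} belong to \citet{dgh}. We also use their endpoint completion, their conditioning argument for the corollary, and the remark in their Section~3.3 that the rules permit nested choices of groups. Their worked example subtracts reports within a node, in a case where all calibration columns are equal. Our contribution is to base the general proof on that subtraction and to derive oracle containment from minimality. Part~2 of Theorem~\ref{thm:size} is not in their paper.

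\paragraph{Conformal prediction by counting.}
Equivalence \eqref{eq:count} is the standard passage between the quantile and $p$-value forms of conformal prediction \citep{vovk,abb}. The proof of the oracle's coverage by counting indices is also classical; see \citet{vovk} and the ``strange points'' argument in \citet{barber}. \citet{tbr} use the testing viewpoint to shorten proofs of universality, impossibility, and optimality results for ordinary conformal prediction.

\paragraph{Robustness through compatible data.}
\citet{zargarbashi} optimize the cutoff over all calibration sets compatible with a poisoned one, and obtain coverage because the clean set is among them. More generally, accepting whenever some completion accepts is the familiar device of maximizing a $p$-value over a nuisance parameter \citep[e.g.,][]{dufour}.

\paragraph{Robust aggregation.}
Comparing subset means through their overlap is standard in Byzantine learning. \citet{farhadkhani} prove such a bound for two groups of size $K-A$ in their analysis of minimum diameter averaging. Inequality \eqref{eq:swap} is a scalar version that allows unequal sizes.

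\section{Proof of hierarchy, coverage, and minimality}
\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: minimality.}
Fix the reports and a feasible $H$. Applying \eqref{eq:count} and multiplying by $|H|$ gives
\begin{align*}
 H\text{ supports }y
 &\iff\Bigl(\sum_{i\in H}d_{ij}\Bigr)_{j\in[n]}\text{ passes},\\
 \text{the clean rank event holds in }(H,u,z)
 &\iff\Bigl(\sum_{i\in H}(z_i-u_{ij})\Bigr)_{j\in[n]}\text{ passes}.
\end{align*}
Every completion satisfies
\begin{equation}
 z_i-u_{ij}\ \ge\ (w_i-\rho_\qry^+)-(v_{ij}+\rho_\calib^-)\ =\ d_{ij},
 \label{eq:key}
\end{equation}
and the completion $z_i=w_i-\rho_\qry^+$, $u_{ij}=v_{ij}+\rho_\calib^-$ gives equality for all $i$ and $j$. So the first vector is the entrywise least of the vectors of the second kind, and it passes if and only if one of them does. Letting $H$ range over the feasible groups proves the equivalence in Part~2. Consequently fixed-set is one of the rules described there, and every other such rule contains it.

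\emph{Step 2: hierarchy.}
The group $\cH$ with $u_{ij}=s_i(X_j,Y_j)$ and $z_i=s_i(x,y)$ is a completion, and its clean rank event is $y\in\cC^\circ(x)$. Step~1 therefore gives $\cC^\circ(x)\subseteq\cC^{\rm fs}(x)$. The other two inclusions hold because a choice of groups permitted in \eqref{eq:rules} for fixed-set is permitted for joint-threshold, and every choice is permitted for deletion.

\emph{Step 3: coverage.}
Call $j\in[n+1]$ \emph{low} if fewer than $k$ of $R_1,\ldots,R_{n+1}$ are strictly below $R_j$. In any nondecreasing listing of these values the first $k$ indices are low, so $\sum_{j=1}^{n+1}\Pp\{j\text{ is low}\}\ge k$. The $R_j$ are exchangeable, being one fixed function of the examples, so the $n+1$ terms are equal. By \eqref{eq:count}, index $n+1$ is low exactly when $R_{n+1}\le R_{(k)}$. Hence
\[
 \Pp\{Y_{n+1}\in\cC^\circ(X_{n+1})\}\ge\frac{k}{n+1}\ge1-\alpha .
\]
This event does not involve the reports, and by Step~2 all three rules cover on it.
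\end{proof}

\section{Proofs for random failures, set size, and the closed forms}
\label{app:rest}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Given any feasible value of $\cH$ of positive probability, Theorem~\ref{thm:main} yields coverage at least $k/(n+1)$. These values have total probability $1-\varepsilon$. Finally, $(1-\varepsilon)(1-\alpha)\ge1-\alpha-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
\emph{Step 1: changing the group.}
If the entries of $f\in\R^K$ lie in an interval of width $B$, then any feasible $G$ and $H$ satisfy
\begin{equation}
 |\bar f_G-\bar f_H|\le\lambda B.
 \label{eq:swap}
\end{equation}
To see this, translate the interval to $[0,B]$ and name the groups so that $|G|\ge|H|$. At most $A$ nodes of $G$ lie outside $H$, so
\begin{equation}
 |G|\,\bar f_G\le|H|\,\bar f_H+AB\le|G|\,\bar f_H+AB.
 \label{eq:overlap}
\end{equation}
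Thus $\bar f_G-\bar f_H\le AB/(K-A)$, and replacing each $f_i$ by $B-f_i$ bounds the opposite difference. Both means lie in $[0,B]$, so they also differ by at most $B$.

\emph{Step 2: counting signs.}
For an honest node, the error bounds give
\[
 s_i(x,y)-s_i(X_j,Y_j)\le(w_i+\rho_\qry^-)-(v_{ij}-\rho_\calib^+)=d_{ij}+\rho .
\]
Averaging over $\cH$ yields
\begin{equation}
 s_\cH(x,y)-R_j-\rho\ \le\ \frac1{|\cH|}\sum_{i\in\cH}d_{ij}\ =\ \bar w_\cH-c_j(\cH)-g.
 \label{eq:upper}
\end{equation}
In Part~1, take groups satisfying \eqref{eq:rules}, and put $b_j=\bar w_{H'}-c_j(H_j)-g$ and $W=\lambda(D_\calib+D_\qry)$. In Part~2, take a supporting group $H$, and put $b_j=|H|^{-1}\sum_{i\in H}d_{ij}$ and $W=\lambda D$. In both cases $(b_j)_j$ passes, by \eqref{eq:count}.

Apply \eqref{eq:swap} to $w$ and to column $j$ of $(v_{ij})$ in Part~1, and to column $j$ of $(d_{ij})$ in Part~2. This bounds the right side of \eqref{eq:upper} by $b_j+W$. Hence the vector $(s_\cH(x,y)-W-\rho-R_j)_j$ is entrywise at most $(b_j)_j$, and so it passes. By \eqref{eq:count}, $s_\cH(x,y)\le R_{(k)}+W+\rho$.
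\end{proof}

\paragraph{Why the closed forms define the same rules.}
Removing a smallest entry from a group of two or more cannot lower its mean. So the largest feasible mean of $f\in\R^K$ is the mean $\mathrm U_A(f)$ of its $K-A$ largest entries. Likewise the smallest is the mean $\mathrm L_A(f)$ of its $K-A$ smallest entries. Optimizing the two sides of \eqref{eq:rules} separately shows that joint-threshold keeps $y$ exactly when
\[
 \mathrm L_A(w)\le\max_{H\text{ feasible}}\OS_k\bigl(c_1(H),\ldots,c_n(H)\bigr)+g .
\]
For deletion, the groups can be chosen to minimize all $n$ numbers $\bar w_{H'}-c_j(H_j)-g$ at once. By \eqref{eq:count}, deletion therefore keeps $y$ exactly when
\[
 \mathrm L_A(w)\le\OS_k\bigl(\mathrm U_A(v_{\cdot1}),\ldots,\mathrm U_A(v_{\cdot n})\bigr)+g,
\]
where $v_{\cdot j}$ is column $j$ of $(v_{ij})$. These are the closed forms given by DGH.

\begin{thebibliography}{8}

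\bibitem[Angelopoulos et~al.(2024)]{abb}
Anastasios N. Angelopoulos, Rina Foygel Barber, and Stephen Bates.
Theoretical foundations of conformal prediction, 2024. arXiv:2411.11824.

\bibitem[Barber et~al.(2023)]{barber}
Rina Foygel Barber, Emmanuel J. Cand\`es, Aaditya Ramdas, and Ryan J. Tibshirani.
Conformal prediction beyond exchangeability.
\emph{The Annals of Statistics}, 51(2):816--845, 2023.

\bibitem[Dubey et~al.(2026)]{dgh}
Prasanjit Dubey, Aritra Guha, and Xiaoming Huo.
Byzantine-robust federated RAG via aligned calibration and fixed-membership conformal prediction, 2026. arXiv:2609.33037.

\bibitem[Dufour(2006)]{dufour}
Jean-Marie Dufour.
Monte Carlo tests with nuisance parameters: A general approach to finite-sample inference and nonstandard asymptotics.
\emph{Journal of Econometrics}, 133(2):443--477, 2006.

\bibitem[Farhadkhani et~al.(2022)]{farhadkhani}
Sadegh Farhadkhani, Rachid Guerraoui, Nirupam Gupta, Rafael Pinot, and John Stephan.
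Byzantine machine learning made easy by resilient averaging of momentums.
In \emph{International Conference on Machine Learning}, 2022. arXiv:2205.12173.

\bibitem[Tibshirani et~al.(2026)]{tbr}
Ryan J. Tibshirani, Rina Foygel Barber, and Aaditya Ramdas.
Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality, 2026. arXiv:2608.27310.

\bibitem[Vovk et~al.(2005)]{vovk}
Vladimir Vovk, Alex Gammerman, and Glenn Shafer.
\emph{Algorithmic Learning in a Random World}. Springer, 2005.

\bibitem[Zargarbashi et~al.(2024)]{zargarbashi}
Soroush H. Zargarbashi, Mohammad Sadegh Akhondzadeh, and Aleksandar Bojchevski.
Robust yet efficient conformal prediction sets.
In \emph{International Conference on Machine Learning}, 2024. arXiv:2407.09165.

\end{thebibliography}
\end{document}
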